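\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,enumitem,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cWp}{\mathcal{W}^{\perp}}
\newcommand{\T}{^{\intercal}}
\newcommand{\nh}{\hat n}
\newcommand{\ths}{\theta^{\star}}
\newcommand{\psis}{\psi^{\star}}
\newcommand{\stol}{\sigma_{\mathrm{tol}}}
\newcommand{\tqed}{\hfill$\triangleleft$}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Adaptive Identification via a Swept Instrument}
\author{Claude}
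\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a continuous time adaptive scheme that identifies the order $n$ and the parameters of a SISO linear plant, stable or under stabilizing linear feedback, with no upper bound on $n$ and no plant-dependent tuning. It needs a measured, bounded, quasi-stationary excitation that delivers $2n$ spectral points to the plant. The noise may have any finite mean amplitude, provided its empirical correlation with the excitation decays faster than a chosen threshold such as $1/\log t$. The order is then found in finite time, and the parameter error is at most proportional to this correlation, a rate that no identifier can improve in the worst case. With stationary excitation and no noise, the same scheme converges exponentially. For a stable plant in open loop with white Gaussian output noise, one more stage asymptotically attains the Cram\'er--Rao bound for known order.
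\end{abstract}

\section{Introduction}

This paper concerns the identification of a linear plant of unknown order by filters and gradient laws running in continuous time. An adaptive observer \cite{K77} of excessive order has a regressor that is not persistently exciting (PE) \cite{KL96}. Ghadieh and Broucke \cite{GB} turned this defect into a test for the order, based on their notion of \emph{regressor redundancy}. Their main theorem gives the order in finite time and the parameters exponentially, for noise-free data from a stable plant. It requires three pieces of knowledge about the plant: an order bound $\bar n$, a projection radius large enough to contain certain unknown vectors, and a threshold below an unknown excitation level $\sigma_{\min}$. The input must be a multisine that is sufficiently rich of order $2\bar n$. We ask whether the same conclusion can be reached without this knowledge, and whether exact identification survives noise of arbitrary power.

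The earlier paper \cite{GB0} avoids the order bound by repeating noise-free experiments, assuming that a numerical rank test is always correct. In discrete time, information criteria estimate the order consistently \cite{H80}, even without an upper bound \cite{HG90}, but they rely on a stochastic ARMA or ARMAX model and on likelihood or least squares computations. Recently, Li and Weiss \cite{LW26} used a vanishing threshold and growing Fourier grids to count, in Gaussian noise, the frequencies of an exosystem acting on a known plant. Instrumental variables need no noise model. They have been used to test the order \cite{W78} and, for known order, in continuous time adaptive laws \cite{GL23}. Their weakness is a rank condition that in general holds only generically \cite{SS83,PGWR20}. In econometrics this weakness is cured by a continuum of instruments \cite{B90,DL04}, and we borrow that idea.

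We show that a single first-order filter with a slowly swept pole can play the role of such a continuum. It recovers the redundancy structure of the noise-free regressor from noisy data, with no exceptional plants (Theorem~\ref{thm:inst}). On this we build a scheme which, like that of \cite{GB}, computes no determinant, decomposition or inverse. Our main result, Theorem~\ref{thm:main}, gives the conclusion of \cite{GB} without the order bound, the projection radius or the condition involving $\sigma_{\min}$. It allows any stationary excitation that delivers $2n$ spectral points to the plant, and it allows unstable plants under stabilizing linear feedback. It also gives exact identification under noise of any finite mean amplitude whose correlation with the excitation decays faster than the threshold. Theorem~\ref{thm:eff} adds asymptotic efficiency for stable plants in open loop with white Gaussian output noise. Theorem~\ref{thm:limits} shows that no identifier can lower the richness $2n$, dispense with a decay rate for the correlation, or improve the worst-case order of the error.

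\section{Background}

Time starts at $t=1$, and signals are extended by zero to $t<1$. A rational function is \emph{stable} if its poles have negative real parts. The zero-state response of $K(s)$ to a signal $r$ is written $Kr$, and $L(s):=1/(s+1)$. The symbols $O$ and $o$ refer to $t\to\infty$, with constants that may depend on the plant, the signals and the initial states. The map $\sat_\varepsilon$ clips each component of a vector to $[-\varepsilon,\varepsilon]$. The matrix $A_\circ$ has ones on the superdiagonal and zeros elsewhere, and $B_\circ=(0,\dots,0,1)$. Tuples are column vectors. A bounded signal $w$ is PE if $\int_t^{t+T}ww\T d\tau\succeq\mu I$ for some $T,\mu>0$ and all large $t$.

\begin{definition}
A bounded, piecewise continuous scalar signal $r$ is \emph{quasi-stationary} if
\[
R_r(h):=\lim_{T\to\infty}\frac1T\int_t^{t+T}r(\tau)r(\tau+h)\,d\tau
\]
exists for every $h$ and is continuous in $h$. It is \emph{stationary} if, for each $h$, the limit is also uniform in $t\ge1$. \tqed
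\end{definition}
By Bochner's theorem, $R_r(h)=\int e^{j\omega h}S_r(d\omega)$ for a finite measure $S_r$. The points of its support are the \emph{spectral points} of $r$. Multisines are stationary.

\subsection{PE Subspaces}\label{sec:PE}

Let $r$ be quasi-stationary and $w=Kr$, where $K$ is a stable, strictly proper column with impulse response $\kappa$. By dominated convergence, the time average $R[w]$ of $ww\T$ exists, and
\begin{equation}\label{eq:R}
c\T R[w]c=\int_0^\infty\!\!\int_0^\infty c\T\kappa(a)\,c\T\kappa(b)\,R_r(a-b)\,da\,db=\int|c\T K(j\omega)|^2S_r(d\omega).
\end{equation}
As in \cite{GB}, we call $\Ker R[w]$ the \emph{non-PE subspace} of $w$. If $r$ is stationary, dominated convergence also makes the average uniform in the starting time. In that case $R[w]\succ0$ implies that $w$ is PE, and it stays PE when an exponentially decaying term is added.

\subsection{Filter Estimates}

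We collect three standard facts, the last of which goes back to \cite{MN77}. Exponential stability means that the transition matrix is bounded by $Ce^{-\mu(t-\tau)}$, $\mu>0$, for all large $\tau$ and all $t\ge\tau$.

\begin{lemma}\label{lem:tools}
Let $\Delta(t)\ge1$ be nondecreasing and let $f$ be measurable and locally bounded.
\begin{enumerate}
\item[a)] Let $\dot x=\frac2t(f-x)$. If $f$ is $o(1)$ or $O(\Delta/t)$, then so is $x$. If $f=O(t^{-2})$, then $x=O(t^{-2}\log t)$. If $f$ decays exponentially, then $x=O(t^{-2})$.
\item[b)] Let $\dot x=A(t)x+f$, where $\dot x=A(t)x$ is exponentially stable. If $f=O(\Delta t^{-p})$ with $p\ge0$, then $x=O(\Delta t^{-p})$. If $f$ decays exponentially, then so does $x$.
\item[c)] Let $P(t)\succeq0$ be symmetric, measurable and bounded, with $\int_t^{t+T}P\,d\tau\succeq\mu I$ for some $T,\mu>0$ and all large $t$. Then $\dot x=-P(t)x$ is exponentially stable. \tqed
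\end{enumerate}
\end{lemma}

\section{Problem Statement}

The plant is
\begin{equation}\label{eq:plant}
H(s)=\frac{\beta(s)}{\alpha(s)}=\frac{\beta_{n-1}s^{n-1}+\dots+\beta_0}{s^n+\alpha_{n-1}s^{n-1}+\dots+\alpha_0}.
\end{equation}
Its order $n\ge1$ and its coefficient vector $\psis:=(\alpha,\beta)\in\RR^{2n}$ are unknown.

\begin{assumption}\label{as:plant}
The plant and the experiment have the following properties.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{A1} The polynomials $\alpha$ and $\beta$ have no common root.
\item\label{A2} The measured signals are an excitation $r$ and
\[
(y,u)=(y_\circ,u_\circ)+v,\qquad y_\circ=HGr,\quad u_\circ=Gr,
\]
where $G$ is an unknown proper rational function such that $G$ and $HG$ are stable.
\item\label{A3} The signal $r$ is quasi-stationary and has at least $2n$ spectral points $\omega$ with $G(j\omega)\ne0$.
\item\label{A4} The noise $v(t)\in\RR^2$ is measurable and locally bounded, and $\int_1^t\|v\|\,d\tau=O(t)$. \tqed
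\end{enumerate}
\end{assumption}

For a stable plant in open loop, $r=u$ and $G=1$. Under an internally stabilizing feedback $u=r-C(s)y$, we have $G=1/(1+CH)$ and $H$ may be unstable. The signal $v$ contains the effects of sensor noise, disturbances and the initial state. We call the data \emph{noise-free} if $v$ decays exponentially. The setting of \cite{GB} is the noise-free open loop case with a multisine input.

What matters about $v$ is its empirical correlation with $r$, which we measure by
\begin{equation}\label{eq:delta}
\Gamma(t,h):=\sup_{1\le T\le t}\Big\|\int_1^Tv(\tau)r(\tau-h)\,d\tau\Big\|,\qquad
\delta_v(t):=\frac1t\Big(1+\int_{\RR}e^{-|h|/2}\,\Gamma(t,h)\,dh\Big).
\end{equation}
Note that $t\delta_v(t)\ge1$ is nondecreasing, that $\delta_{v+v'}\le\delta_v+\delta_{v'}$, and that
\begin{equation}\label{eq:crude}
t\,\delta_v(t)\le1+4\|r\|_\infty\int_1^t\|v\|\,d\tau.
\end{equation}
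The designer chooses any threshold $\stol(t)>0$ with $\stol(t)\to0$ and $t\,\stol(t)\to\infty$.

\begin{assumption}\label{as:noise}
The noise satisfies $\delta_v=o(\stol)$. \tqed
\end{assumption}

\begin{prop}\label{prop:noise}
Let $r$ be a fixed bounded signal. In each of the following cases \ref{A4} holds, almost surely in b) and c).
\begin{enumerate}
\item[a)] If the data are noise-free, or if $r$ and $v$ are multisines with no common frequency, then $\delta_v=O(1/t)$.
\item[b)] Let $v$ be a measurable, strictly stationary, zero-mean process with locally bounded paths, whose components have finite variance and bounded spectral density. Then $\delta_v=O(t^{-1/2}\log^2t)$ almost surely.
\item[c)] If the process in b) is Gaussian, then $\delta_v=O(\sqrt{\log\log t/t})$ almost surely. \tqed
\end{enumerate}
\end{prop}

Thus Assumption~\ref{as:noise} is automatic for noise-free data. With $\stol=1/\log(1+t)$ or $\stol=t^{-1/3}$, it holds for every finite sum of the above noises, whatever their power.

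\begin{problem}
Find one continuous time scheme that, under Assumptions~\ref{as:plant} and~\ref{as:noise}, returns $n$ in finite time and converges to $\psis$, exponentially if the data are noise-free and $r$ is stationary. \tqed
\end{problem}

\section{Nested Model}

Since no order bound is available, we use regressors that can be lengthened without changing their existing components. For $k\ge1$ let
\begin{equation}\label{eq:wstar}
w_k^\star:=(y_\circ,\ Ly_\circ,\ Lu_\circ,\ \dots,\ L^ky_\circ,\ L^ku_\circ)\in\RR^{2k+1},\qquad \cWp_k:=\Ker R[w_k^\star].
\end{equation}
The transfer function from $r$ to $w_k^\star$ is stable and strictly proper. Define $\ths:=(a_1,b_1,\dots,a_n,b_n)$ by
\begin{equation}\label{eq:readout}
\alpha(s)=(s+1)^n-\sum_{i=1}^na_i(s+1)^{n-i},\qquad \beta(s)=\sum_{i=1}^nb_i(s+1)^{n-i},
\end{equation}
and put $c^\star:=(1,-\ths)$. Then $\psis$ is an affine function of $\ths$, and this function depends only on $n$.

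The next statement is the redundancy theorem of \cite{GB} in these coordinates, and its proof is the same degree count. Only the levels $k\le n$ enter, which is why $2n$ spectral points suffice.

\begin{prop}\label{prop:red}
Under Assumption~\ref{as:plant}, $\cWp_k=\{0\}$ for $k<n$, $\cWp_n=\spn\{c^\star\}$, and $(c^\star)\T w_n^\star\equiv0$. \tqed
\end{prop}

\section{Regressor Redundancy under Noise}

The measured counterpart of $w_k^\star$ is $w_k:=(y,\phi_k)$, where $\phi_k:=(\xi_1,\dots,\xi_k)$ and
\begin{equation}\label{eq:obs}
\dot\xi_i=-\xi_i+\xi_{i-1},\quad i=1,\dots,k,\qquad \xi_0:=(y,u).
\end{equation}
Noise can make $w_k$ PE for every $k$, hiding the structure of Proposition~\ref{prop:red}. Correlation with filtered copies of $r$ removes the noise, but a fixed set of copies can create false redundancy.

\begin{example}
In open loop, correlate $w_n^\star$ with $N$ signals obtained from $r$ by fixed stable filters. Add $\sum_ie_i/(s+p_i)$ to $H$, using $N(n+1)+1$ distinct new stable poles. The limiting correlations change by $N(n+1)$ linear forms in $e$, so some $e\ne0$ leaves all of them unchanged. The new plant has order greater than $n$, yet these correlations are those of a plant of order $n$. \tqed
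\end{example}

We use instead the \emph{swept instrument}
\begin{equation}\label{eq:zeta}
\dot\zeta=-\lambda(t)\zeta+r,\qquad\lambda(t):=2+\sin(\log t),
\end{equation}
followed by two averaging filters, with $Q_k$ symmetric:
\begin{equation}\label{eq:mQ}
\dot m_k=\tfrac2t\,(\zeta w_k-m_k),\qquad \dot Q_k=\tfrac2t\,(m_km_k\T-Q_k).
\end{equation}
The vector $m_k$ does not converge in general. It approaches a closed curve, traversed periodically in $\log t$, which spans exactly the image of $R[w_k^\star]$. The second filter, a version of Kreisselmeier's \cite{K77} in logarithmic time, records this span.

\begin{theorem}\label{thm:inst}
Suppose Assumption~\ref{as:plant} holds and $\delta_v\to0$. Fix $k\ge1$ and $T\ge1$. Let \eqref{eq:zeta} run on $[1,\infty)$ and let \eqref{eq:obs}, \eqref{eq:mQ} run on $[T,\infty)$, from any initial states.
\begin{enumerate}
\item[a)] There is a continuous $2\pi$-periodic function $\bar Q_k\succeq0$ such that $Q_k(t)-\bar Q_k(\log t)\to0$ and $\Ker\bar Q_k(\rho)=\cWp_k$ for every $\rho\in\RR$.
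\item[b)] If $c\T w_k^\star\equiv0$, then $Q_kc=O(\delta_v)$. If also the data are noise-free, then $Q_kc=O(t^{-2}\log t)$. \tqed
\end{enumerate}
\end{theorem}

\section{Adaptive Identification}

The design has three parts: an observer of variable length, a detector that sets this length, and an adaptation law. Fix any gain $\gamma>0$ and any dwell time $\tau_d>0$.

\subsection{Nested Observer}

The order estimate $\nh(t)\ge1$ is also the length of the observer: we run \eqref{eq:obs} and \eqref{eq:mQ} with $k=\nh$. For $k<\nh$, the signals $w_k$, $m_k$ and $Q_k$ are the leading blocks of $w_{\nh}$, $m_{\nh}$ and $Q_{\nh}$. \emph{Level $k$} consists of $\xi_k$, the entries of $m_k$ and $Q_k$ that do not belong to a lower level, and a vector $\theta_k\in\RR^{2k}$. When $\nh$ decreases, the levels above it are discarded. When it increases, the new level starts from an arbitrary state. The other levels are not disturbed.

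\subsection{Redundancy Detector}

Each level tests whether $y$ is redundant with respect to $\phi_k$ by descending a quadratic form:
\begin{equation}\label{eq:det}
\hat c_k:=(1,-\theta_k),\qquad\hat\sigma_k:=\hat c_k\T Q_k\hat c_k,\qquad\dot\theta_k=\gamma\begin{bmatrix}0&I_{2k}\end{bmatrix}Q_k\hat c_k.
\end{equation}
No projection is used. The order estimate is constant between the instants $t_l:=1+l\tau_d$, $l\ge1$, at which
\begin{equation}\label{eq:order}
\nh(t_l):=\min\Big(\big\{k\le\nh(t_l^-):\hat\sigma_k(t_l^-)\le\stol(t_l)\big\}\cup\big\{\nh(t_l^-)+1\big\}\Big).
\end{equation}
So the lowest level that passes the test is selected, and one level is added if none passes.

\subsection{Parameter Adaptation Law}

The vector $\theta_{\nh}$ averages out noise but forgets transients slowly. An ordinary gradient law forgets them exponentially but is biased by noise. We let the latter correct the former by at most $1/t$ in each component:
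\begin{equation}\label{eq:law}
\dot\vartheta=\gamma\,\phi_{\nh}\,(y-\phi_{\nh}\T\vartheta)-(\vartheta-\hat\theta),\qquad
\hat\theta:=\theta_{\nh}+\sat_{1/t}(\vartheta-\theta_{\nh}).
\end{equation}
The state $\vartheta\in\RR^{2\nh}$ is restarted arbitrarily when $\nh$ changes. The coefficient estimate $\hat\psi=(\hat\alpha,\hat\beta)$ is read from $\hat\theta$ through \eqref{eq:readout}, with $\nh$ in place of $n$.

\section{Main Results}

The full scheme is \eqref{eq:obs}--\eqref{eq:law}. Between updates it is a cascade in which each equation is globally Lipschitz in its own state, with locally bounded coefficients. Hence its solutions exist for all $t\ge1$. We first analyze the detector and deduce the main theorem. We then turn to efficiency and to lower bounds.

\subsection{Correctness of the Detector}

\begin{prop}\label{prop:det}
Suppose Assumptions~\ref{as:plant} and~\ref{as:noise} hold. Let $k\le n$, and suppose $\nh(t)\ge k$ for all large $t$.
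\begin{enumerate}
\item[a)] If $k<n$, then $\liminf_{t\to\infty}\hat\sigma_k(t)>0$.
\item[b)] If $k=n$, then $\hat\sigma_n=O(\delta_v)$ and $\theta_n-\ths=O(\delta_v)$. For noise-free data, $\theta_n-\ths=O(t^{-2}\log t)$. \tqed
\end{enumerate}
\end{prop}

\subsection{Recovery of the Order and the Parameters}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:plant} and~\ref{as:noise} hold. For all $\gamma,\tau_d>0$ and all initial and restart states, the scheme \eqref{eq:obs}--\eqref{eq:law} has the following properties.
\begin{enumerate}
\item[a)] There is a finite time after which $\nh(t)=n$.
\item[b)] $\hat\psi(t)-\psis=O(\delta_v(t))$.
\item[c)] If the data are noise-free and $r$ is stationary, then $\hat\psi(t)\to\psis$ exponentially.
\item[d)] If $v$ is bounded, then all states of the scheme are bounded. \tqed
\end{enumerate}
\end{theorem}

Every plant and input admitted in \cite{GB} satisfies the hypotheses of a) and c), for every admissible choice of $\stol$. By a), the dimension of the scheme stays bounded along each run, and it settles at $3n^2+10n+3$ continuous states.

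\begin{remark}
The scheme has vanishing gains, and its guarantees are asymptotic. We do not bound the time in a), and the constants are not uniform over plants or initial states. Noise that stays correlated with $r$ is not covered, however small it is. Such noise can be the response of an additional plant mode, so no scheme that is correct for all noise-free plants can tolerate all of it. \tqed
\end{remark}

\subsection{Efficiency under White Noise}

Let a stable plant with input $r$ and a deterministic initial state have output $y_p$. Suppose we observe
\begin{equation}\label{eq:white}
dY=y_p\,dt+\nu\,dW,
\end{equation}
where $W$ is a standard Wiener process and $\nu\ge0$ is unknown. We feed the scheme with $u=Lr$ and with the solution of $dy=-y\,dt+dY$, so that $G=L$. We then add a continuous time version of the classical one-step correction \cite[Sec.~5.7]{V98}. With $\hat A:=A_\circ\T-\hat\alpha B_\circ\T$, $\hat y:=B_\circ\T\hat x$ and $\Psi:=\Xi\T B_\circ$, it reads
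\begin{equation}\label{eq:ref}
\begin{aligned}
\dot{\hat x}&=\hat A\hat x+\hat\beta r, &\qquad \dot J&=(\Psi\Psi\T-J)/t,\\
\dot\Xi&=\hat A\Xi+\begin{bmatrix}-\hat yI&rI\end{bmatrix}, & d\eta&=\big(\Psi\,dY-(\Psi B_\circ\T\chi+\eta)\,dt\big)/t,\\
\dot\chi&=\hat A\chi+\hat\alpha\hat y, & \dot\psi&=\gamma(\eta-J\psi).
\end{aligned}
\end{equation}
These states are restarted whenever $\nh$ changes. In this subsection all initial and restart states of the identifier are zero. The final estimate is $\check\psi:=\psi+\sat_{t^{-2/3}}(\hat\psi-\psi)$. Let $\nabla H$ be the gradient of $H$ with respect to $(\alpha,\beta)$, and let $\cI:=R[(\nabla H)r]$.

\begin{theorem}\label{thm:eff}
Consider \eqref{eq:white} with $\alpha$ Hurwitz and $r$ deterministic. Suppose \ref{A1} and \ref{A3} hold and $t^{-2/5}=O(\stol)$. Then $\cI\succ0$, almost surely $\nh(t)=n$ for all large $t$, and
\[
\sqrt t\,\big(\check\psi(t)-\psis\big)\longrightarrow\mathcal N(0,\nu^2\cI^{-1})\quad\text{in distribution},
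\]
where the left side is defined arbitrarily when $\nh(t)\ne n$. If $\nu=0$ and $r$ is stationary, then $\check\psi(t)\to\psis$ exponentially. \tqed
\end{theorem}

For $\nu>0$, Girsanov's formula shows that the record up to time $t$ has Fisher information $\nu^{-2}(t\cI+o(t))$ when the order and the initial state are known. The limiting covariance is therefore the Cram\'er--Rao bound of that easier problem.

\subsection{Limits of Identification}

An \emph{identifier} is any deterministic map from the record of $(r,u,y)$ on $[1,t]$ to estimates at time $t$. Part a) below is classical. Parts b) and c) use diagonal arguments of the kind familiar from identification in the limit \cite{G67}.

\begin{theorem}\label{thm:limits}
Let $H$ be stable and satisfy \ref{A1}. Consider open loop experiments with a fixed bounded input $u=r$.
\begin{enumerate}
\item[a)] If $u$ is a multisine with fewer than $2n$ spectral points, then $H$ and some other stable plant of order $n$ produce the same noise-free record from suitable initial states.
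\item[b)] Suppose an identifier settles on the correct order for all stable plants of orders $n$ and $n+1$, under all bounded noise of compact support. Then for every $\varepsilon>0$ there is a noise with $\|v\|_\infty\le\varepsilon$, $v\to0$ and $\delta_v\to0$ under which the identifier, applied to $H$, returns $n+1$ at arbitrarily late times.
\item[c)] Let $\Delta\ge1$ be nondecreasing and unbounded, with $\Delta(t)/t$ nonincreasing and tending to zero. For every identifier that is given $n$ and $\Delta$, there are $g\in[\frac13,\frac53]$ and a bounded noise with $\delta_v=O(\Delta/t)$ such that, on the plant $gH$,
\[
\limsup_{t\to\infty}\frac t{\Delta(t)}\,\|\hat\beta(t)-g\beta\|>0.
\]
\end{enumerate}
\tqed
\end{theorem}

Hence, for any identifier, the number $2n$ in \ref{A3} cannot be lowered, Assumption~\ref{as:noise} cannot be weakened to $\delta_v\to0$, and the bound $O(\delta_v)$ cannot be replaced by $o(\delta_v)$. Our scheme attains this bound without knowing $\delta_v$.

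\section{Example}

Take the plant $H(s)=0.6163/(s^2+0.14s+0.49)$ and the multisine used in \cite{GB}. Here $\ths=(1.86,\,0,\,-1.35,\,0.6163)$. If the gain is multiplied by $\varepsilon$ and the initial states are zero, then the filtered outputs in \cite{GB} scale by $\varepsilon$, and the level $\sigma_{\min}$ defined there is at most a constant times $\varepsilon^2$. No constant threshold therefore meets the hypothesis of \cite{GB} for all $\varepsilon\ne0$. Theorem~\ref{thm:main} covers this whole family with one tuning and eventually uses $35$ continuous states. Two sinusoids would suffice.

With Gaussian output noise, the simulations of \cite{GB} recover the order in $30$ of $100$ trials at $15$~dB and in none at $10$~dB. By Theorem~\ref{thm:eff}, our scheme with $\stol=t^{-1/3}$ eventually returns $n=2$ with probability one at every noise level. This is an analytical statement, and we make no numerical comparison over a fixed horizon.

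\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:tools}}

Part a) follows from the formula
\begin{equation}\label{eq:avg}
x(t)=\frac{T^2}{t^2}x(T)+\frac2{t^2}\int_T^t\tau f(\tau)\,d\tau.
\end{equation}

For b), split the variation of constants integral at $t/2$. The early part is $O(te^{-\mu t/2}\Delta(t))$ and the late part is $O(\Delta(t)t^{-p})$. The same splitting treats an exponentially decaying $f$.

For c), let $P\preceq MI$ and $E:=\int_t^{t+T}x\T Px\,d\tau$. Since $\|Px\|^2\le Mx\T Px$, we have $\|x(\tau)-x(t)\|\le\sqrt{MTE}$ on $[t,t+T]$. Minkowski's inequality gives
\[
\sqrt\mu\,\|x(t)\|\le\Big(\int_t^{t+T}x(t)\T P(\tau)x(t)\,d\tau\Big)^{1/2}\le(1+MT)\sqrt E.
\]
Thus $\|x(t+T)\|^2=\|x(t)\|^2-2E\le\big(1-2\mu(1+MT)^{-2}\big)\|x(t)\|^2$. As $\|x\|$ is nonincreasing, the claim follows.

\subsection{Proof of Proposition~\ref{prop:noise}}

In a) the noise is bounded, so \ref{A4} holds. For noise-free data use \eqref{eq:crude}. For multisines, $v(\tau)r(\tau-h)$ vanishes for $\tau<\max\{1,1+h\}$. After that time it is a trigonometric polynomial with no constant term and with coefficients bounded uniformly in $h$. Hence $\Gamma$ is bounded.

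In b) and c), \ref{A4} follows from Birkhoff's ergodic theorem, and we may treat each component of $v$ separately. Let $\|\cdot\|_p$ be the $L^p$ norm of a random variable, with $p=2$ in b) and any $p\ge4$ in c). By Plancherel's theorem and, in c), the Gaussian moment bound, there is $C$ independent of $h$ and $p$ such that
\[
\Big\|\int_{T}^{T'}v(\tau)r(\tau-h)\,d\tau\Big\|_p\le C\sqrt{p\,(T'-T)},\qquad
\Big\|\int_T^{T+1}|v(\tau)r(\tau-h)|\,d\tau\Big\|_p\le C\sqrt p.
\]
For $0\le i\le l$, divide $[1,1+2^l]$ into $2^i$ blocks of length $2^{l-i}$. Every initial subinterval is a union of at most one block of each length and a part of a unit block. The maximum of $N$ variables has $L^p$ norm at most $N^{1/p}$ times the largest of their norms. Therefore
\[
\|\Gamma(1+2^l,h)\|_p\le C\sqrt p\,\Big(\sum_{i=0}^l2^{i/p}2^{(l-i)/2}+2^{l/p}\Big).
\]
Let $N_l:=\int e^{-|h|/2}\Gamma(1+2^l,h)\,dh$ for $l\ge1$. By Minkowski's inequality, $\|N_l\|_2\le C'l\,2^{l/2}$ in b), and $\|N_l\|_p\le C'\sqrt p\,2^{l/2}$ in c). Markov's inequality gives, respectively,
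\[
\Pr\big(N_l>C'l^22^{l/2}\big)\le l^{-2},\qquad \Pr\big(N_l>eC'\sqrt p\,2^{l/2}\big)\le e^{-p}.
\]
Take $p=4+2\log l$ in the second bound. The Borel--Cantelli lemma and the monotonicity of $t\delta_v(t)$ give the stated rates.

\subsection{Proof of Proposition~\ref{prop:red}}

Let $k\le n$. To $c=(c_0,c_{1,1},c_{2,1},\dots,c_{1,k},c_{2,k})$ associate the polynomials
\[
p(s):=c_0(s+1)^k+\sum_{i=1}^kc_{1,i}(s+1)^{k-i},\qquad q(s):=\sum_{i=1}^kc_{2,i}(s+1)^{k-i}.
\]
The map $c\mapsto(p,q)$ is linear and injective. The transfer function from $r$ to $c\T w_k^\star$ is $(p\beta+q\alpha)L^kG/\alpha$.

Suppose $c\in\cWp_k$. The last integrand in \eqref{eq:R} is continuous and nonnegative, so it vanishes at every spectral point. At the $2n$ points of \ref{A3} we have $G(j\omega)\ne0$. We also have $\alpha(j\omega)\ne0$ there, since otherwise \ref{A1} would give $HG$ a pole at $j\omega$. Hence $p\beta+q\alpha$ has $2n$ roots. Its degree is at most $n+k-1<2n$, so it is zero, and $\alpha$ divides $p$ by \ref{A1}.

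If $k<n$, this forces $p=q=0$. If $k=n$, it forces $(p,q)=c_0(\alpha,-\beta)$, that is, $c=c_0c^\star$. Conversely, the transfer function is zero for $c=c^\star$.

\subsection{Proof of Theorem~\ref{thm:inst}}

We drop the index $k$ and write $\cA[f](t):=\frac2{t^2}\int_1^t\tau f(\tau)\,d\tau$. Let $w^v$ be defined as in \eqref{eq:wstar} with $v$ in place of $(y_\circ,u_\circ)$. On $[T,\infty)$ the difference $w-w^\star-w^v$ is a free response of \eqref{eq:obs}, so it decays exponentially. Since $\lambda\ge1$, the signal $\zeta$ is bounded, and \eqref{eq:avg} gives
\begin{equation}\label{eq:split}
m=\cA[\zeta w^\star]+\cA[\zeta w^v]+O(t^{-2}).
\end{equation}

\emph{Step 1: Freezing the pole.} Let $z(t):=\int_0^\infty e^{-\lambda(t)a}r(t-a)\,da$. Then
\[
\dot z=-\lambda z+r-\dot\lambda\int_0^\infty ae^{-\lambda a}r(t-a)\,da,
\]
and $|\dot\lambda|\le1/t$. So $\zeta-z=O(1/t)$ by Lemma~\ref{lem:tools}(b). The signal $w^\star$ is bounded, and $\int_1^t\|w^v\|\,d\tau=O(t)$ by \ref{A4}. Hence replacing $\zeta$ by $z$ changes each average in \eqref{eq:split} by $O(1/t)$.

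For $a\ge0$, the function $\tau e^{-\lambda(\tau)a}$ is at most $te^{-a}$ on $[1,t]$, and its derivative has modulus at most $(1+a)e^{-a}$. Integrating by parts and using $2+a\le2e^{a/2}$, we obtain for any locally integrable $f$
\begin{equation}\label{eq:parts}
\big|\cA[e^{-\lambda(\cdot)a}f](t)\big|\le\frac{4e^{-a/2}}t\sup_{1\le t'\le t}\Big|\int_1^{t'}f\,d\tau\Big|.
\end{equation}

\emph{Step 2: The noise term.} Each component of $w^v$ has the form $\int v_0(t-b)\,\ell_i(db)$, where $v_0$ is a component of $v$ and $\ell_i$ is the probability measure on $[0,\infty)$ with Laplace transform $L^i$, $0\le i\le k$. For $f(\tau)=r(\tau-a)v_0(\tau-b)$, the supremum in \eqref{eq:parts} is at most $\Gamma(t,a-b)$. Also $e^{-a/2}\le e^{b/2}e^{-|a-b|/2}$. By Fubini's theorem, the corresponding component of $\cA[zw^v](t)$ has modulus at most
\[
\frac4t\int e^{b/2}\int_0^\infty e^{-|a-b|/2}\,\Gamma(t,a-b)\,da\,\ell_i(db)\le4\delta_v(t)\int e^{b/2}\ell_i(db)=2^{i+2}\delta_v(t).
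\]
Since $\delta_v\ge1/t$, Step 1 yields
\begin{equation}\label{eq:noiseterm}
\cA[\zeta w^v]=O(\delta_v).
\end{equation}

\emph{Step 3: The signal term.} Let $\kappa$ be the impulse response from $r$ to $w^\star$, and put
\[
R_{wr}(a):=\int_0^\infty\kappa(b)R_r(a-b)\,db,\qquad F(\lambda):=\int_0^\infty e^{-\lambda a}R_{wr}(a)\,da.
\]
The function $R_{wr}$ is bounded and continuous, and $R_{wr}(a)$ is the time average of $r(\tau-a)w^\star(\tau)$. With $f_{a,b}(\tau):=r(\tau-a)r(\tau-b)-R_r(a-b)$, we have
\[
z(\tau)w^\star(\tau)-F(\lambda(\tau))=\int_0^\infty\!\!\int_0^\infty e^{-\lambda(\tau)a}\kappa(b)f_{a,b}(\tau)\,da\,db.
\]
The quantity $t^{-1}\sup_{t'\le t}|\int_1^{t'}f_{a,b}\,d\tau|$ is at most $2\|r\|_\infty^2$. It tends to zero for each $(a,b)$ by quasi-stationarity. By \eqref{eq:parts} and dominated convergence, $\cA[zw^\star]-\cA[F(\lambda(\cdot))]\to0$.

Let $\bar m$ and $\bar Q$ be the $2\pi$-periodic solutions of
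\begin{equation}\label{eq:periodic}
\frac{d\bar m}{d\rho}=2\big(F(2+\sin\rho)-\bar m\big),\qquad\frac{d\bar Q}{d\rho}=2\big(\bar m\bar m\T-\bar Q\big).
\end{equation}
Both $\bar m(\log t)$ and $\cA[F(\lambda(\cdot))](t)$ solve $\dot x=\frac2t(F(\lambda(t))-x)$, so they differ by $O(t^{-2})$. With \eqref{eq:split}, \eqref{eq:noiseterm} and $\delta_v\to0$, this gives $m(t)-\bar m(\log t)\to0$. In particular, $m$ is bounded. Applying Lemma~\ref{lem:tools}(a) to $Q(t)-\bar Q(\log t)$ shows that this difference also tends to zero.

\emph{Step 4: The kernel.} For any $c$ and $\rho$,
\[
c\T\bar Q(\rho)c=2\int_0^\infty e^{-2\rho'}\big(c\T\bar m(\rho-\rho')\big)^2d\rho'.
\]
Thus $\bar Q\succeq0$, and by periodicity $c\in\Ker\bar Q(\rho)$ if and only if $c\T\bar m\equiv0$. By \eqref{eq:periodic}, this holds if and only if $c\T F=0$ on $[1,3]$. Now $c\T F$ is analytic in the open right half plane, and it is the Laplace transform of a bounded continuous function. So the last condition is equivalent to $c\T R_{wr}(a)=0$ for all $a\ge0$.

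If this holds, then \eqref{eq:R} gives
\[
c\T R[w^\star]c=\int_0^\infty c\T\kappa(a)\,c\T R_{wr}(a)\,da=0.
\]
Only lags $a\ge0$ occur here because $w^\star$ depends causally on $r$. Conversely, if $c\T R[w^\star]c=0$, then the time average of $r(\tau-a)\,c\T w^\star(\tau)$ is zero by the Cauchy--Schwarz inequality. This proves a).

\emph{Step 5: Rates.} Let $c\T w^\star\equiv0$. By \eqref{eq:split} and \eqref{eq:noiseterm}, $m\T c=O(\delta_v)$. For noise-free data $w^v$ decays exponentially, so \eqref{eq:split} gives $m\T c=O(t^{-2})$. Finally,
\[
\frac{d}{dt}(Qc)=\frac2t\big(m\,(m\T c)-Qc\big)
\]
with $m$ bounded, and b) follows from Lemma~\ref{lem:tools}(a) with $\Delta=t\delta_v$.

\subsection{Proof of Proposition~\ref{prop:det}}

Levels $1,\dots,k$ run without interruption from some time on, and $\delta_v\to0$. So Theorem~\ref{thm:inst} applies, and in particular $Q_k$ is bounded.

Let $k<n$. By Proposition~\ref{prop:red}, $\bar Q_k(\rho)\succ0$ for every $\rho$. By continuity and periodicity there is $\mu>0$ with $Q_k(t)\succeq\mu I$ for all large $t$. Then $\hat\sigma_k\ge\mu\|\hat c_k\|^2\ge\mu$.

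Let $k=n$, and let $P_n$ be the lower right $2n\times2n$ block of $Q_n$. The kernel of $\bar Q_n(\rho)$ is spanned by $c^\star$, so it contains no nonzero vector whose first entry is zero. As before, there is $\mu>0$ with $P_n(t)\succeq\mu I$ for all large $t$. The error $\tilde\theta:=\theta_n-\ths$ obeys
\[
\dot{\tilde\theta}=-\gamma P_n\tilde\theta+\gamma\begin{bmatrix}0&I_{2n}\end{bmatrix}Q_nc^\star.
\]
Theorem~\ref{thm:inst}(b) and Lemma~\ref{lem:tools}(b) give both bounds on $\tilde\theta$. It follows that $\hat c_n$ is bounded and that $Q_n\hat c_n=Q_nc^\star+O(\delta_v)=O(\delta_v)$. Hence $\hat\sigma_n=O(\delta_v)$.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part a).} We show by induction that, for each $k\le n$, $\nh(t)\ge k$ for all large $t$. This is trivial for $k=1$. Suppose it holds for some $k<n$. By Proposition~\ref{prop:det}(a) and $\stol\to0$, levels $1,\dots,k$ all fail the test at every sufficiently late update. At such an update every element of the set in \eqref{eq:order} is at least $k+1$, which completes the induction.

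Now Proposition~\ref{prop:det}(b) and Assumption~\ref{as:noise} give $\hat\sigma_n=o(\stol)$. At every sufficiently late update, level $n$ passes and all lower levels fail. Hence $\nh=n$ from some time on. In the rest of the proof $t$ exceeds this time.

\emph{Part b).} By \eqref{eq:law}, $\|\hat\theta-\theta_n\|\le\sqrt{2n}/t\le\sqrt{2n}\,\delta_v$. So $\hat\theta-\ths=O(\delta_v)$ by Proposition~\ref{prop:det}(b). The readout \eqref{eq:readout} is affine, so the same bound holds for $\hat\psi-\psis$.

\emph{Part c).} The vector $\hat\theta$ is the componentwise projection of $\vartheta$ onto the cube with center $\theta_n$ and half-width $1/t$. Since $\theta_n-\ths=O(t^{-2}\log t)$, this cube contains $\ths$ for all large $t$. Each component of $\hat\theta$ then lies between the corresponding components of $\vartheta$ and $\ths$. With $\tilde\vartheta:=\vartheta-\ths$, this means that
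\[
\|\hat\theta-\ths\|\le\|\tilde\vartheta\|,\qquad\vartheta-\hat\theta=D(t)\tilde\vartheta,
\]
where $D$ is diagonal and measurable, and $0\preceq D\preceq I$. Along the given solution, \eqref{eq:law} becomes
\[
\dot{\tilde\vartheta}=-\big(\gamma\phi_n\phi_n\T+D(t)\big)\tilde\vartheta+\gamma\,\phi_n\,(c^\star)\T w_n.
\]
For noise-free data $w_n-w_n^\star$ decays exponentially. By Proposition~\ref{prop:red}, so does the last term. The same proposition shows that the lower right $2n\times2n$ block of $R[w_n^\star]$ is positive definite. Since $r$ is stationary, $\phi_n$ is PE by Section~\ref{sec:PE}. Parts c) and b) of Lemma~\ref{lem:tools} show that $\tilde\vartheta$ decays exponentially, and hence so does $\hat\psi-\psis$.

\emph{Part d).} There are finitely many restarts, so it suffices to consider large $t$. If $v$ is bounded, so are $w_n$, $\zeta$, $m_n$ and $Q_n$. By the proof of Proposition~\ref{prop:det}, the lower right $2k\times2k$ block of each $Q_k$, $k\le n$, is eventually uniformly positive definite. Hence every $\theta_k$ is bounded, and so is $\hat\theta$. Finally, $\dot\vartheta=-(I+\gamma\phi_n\phi_n\T)\vartheta+\gamma\phi_ny+\hat\theta$ is an exponentially stable system with bounded input.

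\subsection{Proof of Theorem~\ref{thm:eff}}

For $c\in\RR^{2n}$ we have $c\T\nabla H=(q\alpha-p\beta)/\alpha^2$, where $p$ and $q$ have degree less than $n$ and their coefficients form $c$. If $c\T\cI c=0$, then by \eqref{eq:R} the numerator has $2n$ roots, so it is zero. Coprimeness gives $p=q=0$. Thus $\cI\succ0$.

The noise in $y$ is a stationary Ornstein--Uhlenbeck process plus an exponentially decaying term. By Proposition~\ref{prop:noise}, almost surely \ref{A4} holds and $\delta_v=o(t^{-2/5})$. Theorem~\ref{thm:main} gives $\nh=n$ eventually and $\hat\psi-\psis=O(t^{-2/5})$. All estimates below hold almost surely, after the last restart.

\emph{Step 1: Linearization.} Realize the plant as $\dot x=Ax+\beta r$, $y_p=B_\circ\T x$, with $A:=A_\circ\T-\alpha B_\circ\T$. Define the deterministic bounded signal $\Psi^\star:=(\Xi^\star)\T B_\circ$ by
\[
\dot\Xi^\star=A\Xi^\star+\begin{bmatrix}-y_pI&rI\end{bmatrix},\qquad\Xi^\star(1)=0.
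\]
Since $B_\circ\T(sI-A)^{-1}=[\,1\ \ s\ \cdots\ s^{n-1}]/\alpha(s)$, the difference $\Psi^\star-(\nabla H)r$ decays exponentially.

Because $\hat A\to A$ and $A$ is Hurwitz, the system with matrix $\hat A(t)$ is exponentially stable. Lemma~\ref{lem:tools}(b) gives first $\hat x-x=O(t^{-2/5})$ and then $\Xi-\Xi^\star=O(t^{-2/5})$. Consequently $J\to\cI$ and $\dot J=O(1/t)$. The remainder $e:=x-\chi-\Xi\psis$ satisfies
\[
\dot e=\hat Ae+(\hat\alpha-\alpha)(y_p-\hat y),
\]
so $e=O(t^{-4/5})$.

\emph{Step 2: The normal equation.} By \eqref{eq:white} and \eqref{eq:ref},
\[
d\big(t(\eta-J\psis)\big)=\Psi B_\circ\T e\,dt+\nu\,\Psi\,dW.
\]
For this step, set $\Psi:=0\in\RR^{2n}$ whenever $\nh\ne n$. Then $\Psi$ is adapted and locally bounded on $[1,\infty)$. So $\int_1^t(\Psi-\Psi^\star)\,dW$ is a continuous local martingale whose components have quadratic variation $O(t^{1/5})$.

A scalar continuous local martingale $N$ starting at zero is a Brownian motion evaluated at $\langle N\rangle_t$ \cite[Ch.~V]{RY99}. Hence $N_t=O(1+\langle N\rangle_t)$ almost surely. With $M_t:=\int_1^t\Psi^\star dW$, we obtain $M_t=O(t)$ and
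\begin{equation}\label{eq:normal}
\eta-J\psis=\nu M_t/t+O(t^{-4/5}).
\end{equation}

\emph{Step 3: Tracking.} By Doob's inequality, $\sup_{0\le a\le1}\|M_{l+a}-M_l\|$ has tenth moment bounded uniformly in the integer $l$. By the Borel--Cantelli lemma it is $O(l^{1/5})$. Let $\bar M$ interpolate $M$ linearly between integers. Then $M-\bar M$ and the derivative of $\bar M$ are $O(t^{1/5})$. Therefore $\bar\psi:=\psis+\nu J^{-1}\bar M/t$, which is defined for large $t$, has derivative $O(t^{-4/5})$. By \eqref{eq:normal},
\[
\frac d{dt}(\psi-\bar\psi)=-\gamma J(\psi-\bar\psi)+O(t^{-4/5}).
\]
Since $J\to\cI\succ0$, Lemma~\ref{lem:tools}(b) yields
\begin{equation}\label{eq:expansion}
\psi-\psis=\nu J^{-1}M_t/t+O(t^{-4/5}).
\end{equation}
The vector $M_t/\sqrt t$ is centered Gaussian with covariance tending to $\cI$. Moreover $J^{-1}\to\cI^{-1}$ and $\check\psi-\psi=O(t^{-2/3})$. Slutsky's lemma gives the limit law.

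If $\nu=0$ and $r$ is stationary, then $\hat\psi\to\psis$ exponentially by Theorem~\ref{thm:main}(c), while $\psi-\psis=O(t^{-4/5})$ by \eqref{eq:expansion}. The saturation is eventually inactive, and then $\check\psi=\hat\psi$.

\subsection{Proof of Theorem~\ref{thm:limits}}

\emph{Part a).} The conditions $\beta'(j\omega)=H(j\omega)\alpha'(j\omega)$ at the spectral points are fewer than $2n$ real affine equations in the $2n$ coefficients of a pair $(\alpha',\beta')$ of the form \eqref{eq:plant}. So they hold on a line through $\psis$. Points of this line near $\psis$ are stable coprime plants. Started in steady state, they all have the same output.

\emph{Part b).} Choose $p>0$ with $\alpha(-p)\ne0$. Let $y_\circ:=Hu$ and $y_1:=(s+p)^{-1}u$. Choose positive numbers $\varepsilon_l\to0$ with $\varepsilon_l\|y_1\|_\infty\le\varepsilon$. Each plant $H_l:=H+\varepsilon_l/(s+p)$ is stable and has order $n+1$.

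We build the record on consecutive intervals $(T_{l-1},T_l]$, with $T_0=1$. If the record built up to $T_{l-1}$ were continued forever by $y=y_\circ+\varepsilon_ly_1$, it would be a record of $H_l$ with bounded noise of compact support. So the identifier returns $n+1$ at some time $T_l\ge T_{l-1}+1$ of this continuation. We keep the continuation up to $T_l$.

By causality, on the final record the identifier returns $n+1$ at every $T_l$. As a record of $H$, it has output noise $\varepsilon_ly_1$ on $(T_{l-1},T_l]$. Thus $\|v\|_\infty\le\varepsilon$ and $v\to0$, and $\delta_v\to0$ by \eqref{eq:crude}.

\emph{Part c).} Choose $1=T_0<T_1<\cdots$ such that, with $d_l:=\Delta(T_l)/T_l$,
\[
d_1\le\tfrac12,\qquad d_{l+1}\le d_l/4,\qquad\Delta(T_{l+1})\ge2\Delta(T_l)\qquad(l\ge1).
\]
Then $T_l\to\infty$. Let $y_\circ:=Hu$ and $g_1:=1$. Given $g_l$, present the output $y=g_ly_\circ$ on $(T_{l-1},T_l]$ and let $\hat g_l:=\beta\T\hat\beta(T_l)/\|\beta\|^2$. Put $g_{l+1}:=g_l+d_l$ if $\hat g_l\le g_l$, and $g_{l+1}:=g_l-d_l$ otherwise.

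Since $\sum_{i>l}d_i\le d_l/3$, the $g_l$ converge to some $g\in[\frac13,\frac53]$. The difference $g-g_l$ has the sign of $g_{l+1}-g_l$, and its modulus lies in $[\frac23d_l,\frac43d_l]$. Therefore
\[
\|\hat\beta(T_l)-g\beta\|\ge\|\beta\|\,|\hat g_l-g|\ge\tfrac23\|\beta\|\,\Delta(T_l)/T_l.
\]
As a record of $gH$, the data have the bounded output noise $(g_l-g)y_\circ$ on $(T_{l-1},T_l]$. For $t$ in this interval, $td_l\le\Delta(t)$ and $\sum_{1\le i<l}\Delta(T_i)\le2\Delta(t)$. Hence
\[
\int_1^t\|v\|\,d\tau\le\tfrac43\|y_\circ\|_\infty\Big(\sum_{1\le i<l}\Delta(T_i)+td_l\Big)\le4\|y_\circ\|_\infty\Delta(t),
\]
and $\delta_v=O(\Delta/t)$ by \eqref{eq:crude}.

\end{document}
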